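# When Do Wyner and Ziv Meet Bayes? The Price of a Memoryless Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a finite-alphabet Wyner–Ziv code can attain its optimal rate and also leave the source with a memoryless posterior, given the reconstruction and the side information. Sohail, Atif and Pradhan showed that this is possible when the test channel obeys one Markov chain beyond the two of Wyner and Ziv. We prove that, for strictly positive source laws and posterior channels, this third chain is necessary: if no optimal test channel obeys it, then common randomness strictly lowers the rate. We then find a single-letter formula for the least rate of common randomness that makes an optimal Wyner–Ziv code have a memoryless posterior. The formula holds for strictly positive sources, distortion measures without duplicate reconstruction symbols, and distortion levels strictly between the extremes. For the doubly symmetric binary source, it is zero up to the critical distortion $d_c$ and then jumps to $h(d_c)$. Both converses cover arbitrary encoders and decoders. Achievability comes from a superposition inner bound, which is the exact rate region for protocols that first recover a description known to the encoder and then use the side information causally.

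## I. Introduction

Shannon's rate-distortion theory [1] judges a lossy code by an average of per-letter distortions, but optimal codes do more than this criterion demands. Following work of Pradhan [2], Schieler and Cuff [3] studied codes that approach the rate-distortion function above the minimum distortion. They proved that the source, given the reconstruction, is close in normalized relative entropy to the output of a memoryless backward channel. Rate-channel theory [4] makes such a posterior channel the specification of the code and requires closeness in total variation. Without side information, this stronger requirement costs no rate.

Wyner and Ziv [5] found the rate-distortion function when the decoder has side information $Z$. Their test channels obey the chains $U-X-Z$ and $X-(U,Z)-Y$. Sohail, Atif and Pradhan [6] formulated the corresponding rate-channel problem. They proved that $I(X;U|Z)$ is achievable if the test channel also obeys

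$$X-(Y,Z)-U. \tag{1}$$

They give no converse, and their theorem connecting rate-channel and rate-distortion theory assumes that $Z$ is trivial.

Condition (1) says that the reconstruction discards nothing that the description reveals about the source. Wyner–Ziv decoders often do discard something, because the useful part of $U$ depends on $Z$. This raises two questions. Is (1) an artifact of the coding scheme in [6]? If it is not, what does it cost to do without it?

We answer both under positivity assumptions. Theorem 2 shows that (1) is necessary for attaining the Wyner–Ziv rate without common randomness. Theorem 3 determines exactly how much common randomness is needed otherwise. It also shows that the Schieler–Cuff theorem fails with side information: whenever that amount is positive, *every* sequence of optimal Wyner–Ziv codes has a posterior at linear relative entropy from all stationary memoryless channels.

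The closest results on common randomness concern channel synthesis [7], [8], where the whole triple $(X^n,Y^n,Z^n)$ must be i.i.d., and coding with realism constraints [9], where the law of the reconstruction is prescribed. Here that law is free. Theorem 1 exploits this freedom and contains the bounds of [6] and of the one-way case of [8] as its two extremes. We do not determine the whole rate region for arbitrary protocols, and we treat only the classical problem of [6].

For achievability we use soft covering [7] and the likelihood encoder [10]. The converses start from a supporting hyperplane on the simplex of posteriors. Zhou [11] uses the same device for second-order Wyner–Ziv asymptotics, and also passes to quantities determined by the source sequence. We combine it with a random conditioning argument modeled on the area theorem [12].

## II. Main Results

**Notations.** All alphabets are finite and logarithms are to base two. We write $h$ for binary entropy, $a*b=a(1-b)+b(1-a)$, and $Z^{\setminus i}$ for $Z^n$ with $Z_i$ deleted. The index $Q$ is uniform on $[n]$ and independent of all sequences.

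### A. Rate-Channel Coding with Side Information and Common Randomness

**Definition 1** (Source Coding Setup). A setup consists of a PMF $P_{XZ}$ whose marginals have full support, a reconstruction alphabet $\mathsf Y$, and a posterior channel $W(x|y,z)$. The pair $(X^n,Z^n)$ is i.i.d. with law $P_{XZ}$.

**Definition 2** (Compression Protocol). In an $(n,\Theta,\Theta_0)$ protocol, the terminals share $K$, uniform on $[\Theta_0]$ and independent of $(X^n,Z^n)$. A randomized encoder maps $(X^n,K)$ to $M\in[\Theta]$. A randomized decoder maps $(M,K,Z^n)$ to $Y^n$.

A sequence of protocols is *two-stage* if it has the following form:

- The encoder produces a variable $S$ along with $M$.
- The decoder computes $\hat S(M,K,Z^n)$, and $\Pr\{\hat S\ne S\}\to0$.
- It then draws $Y_1,\dots,Y_n$ in turn, each $Y_i$ from a kernel that depends only on $(\hat S,Z^i,Y^{i-1})$.

Two-stage protocols include the binning scheme of [6]. Taking $S=(M,K)$, they also include all decoders with causal side information in the sense of [13].

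**Definition 3** (Achievability). The pair $(R,R_0)$ is achievable if, for every $\epsilon>0$ and all large $n$, some protocol has $\frac1n\log\Theta\le R+\epsilon$, $\frac1n\log\Theta_0\le R_0+\epsilon$, and
$$\Xi:=\|P_{X^nY^nZ^n}-P_{Y^nZ^n}W^n\|_{\rm TV}\le\epsilon .$$

The achievable set is closed. The case $R_0=0$ is the problem of [6], since the encoder can draw and transmit a $K$ of vanishing rate.

**Definition 4** (Test Channel and Base Layer). A *test channel* is a PMF of the form $P_{XZ}P_{U|X}P_{Y|UZ}$. Let $\mathcal A$ be the set of test channels with $P_{XYZ}=P_{YZ}W$. A *base layer* of a test channel is a variable $V$, generated from $U$ by a channel $P_{V|U}$, such that $X-(Y,Z)-V$.

**Theorem 1** (Inner Bound). *The pair $(R,R_0)$ is achievable if some test channel in $\mathcal A$ and some base layer satisfy*
$$R\ge I(X;U|Z),\qquad R+R_0\ge I(X;U|Z)+I(U;Y|X,Z,V). \tag{2}$$
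*Conversely, every pair achievable by two-stage protocols satisfies (2) for some such test channel and base layer.*

*Proof.* See Section III. ∎

The choice $V=U$ is permitted exactly when (1) holds, and it gives the bound of [6]. A constant $V$ is always permitted, and it gives the channel synthesis region of [8].

Very little side information can move the two-stage rate from one extreme to the other. Let $Z\in\{0,1\}$ be independent of $X$, with $\Pr\{Z=0\}=\alpha\in(0,1)$. Set $W(\cdot|y,0)=P_X$ and $W(\cdot|y,1)=P_{X|Y'}(\cdot|y)$, where $P_{X|Y'}$ has linearly independent rows. Conditioning on $Z=0$ shows that every base layer is independent of $X$. Hence, given $V$ and $Z=1$, the pair $(X,Y)$ has law $P_{XY'}$. At $R_0=0$, the least rate in (2) therefore lies between $(1-\alpha)C_{\rm W}$ and $C_{\rm W}$, where $C_{\rm W}$ is Wyner's common information [14] of $P_{XY'}$. With $Z\equiv1$, the rate is only $I(X;Y')$.

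### B. Necessity of the Third Markov Chain

Suppose that $\mathcal A$ is nonempty, and put $R_\infty:=\min_{\mathcal A}I(X;U|Z)$. This is the least achievable rate when $R_0$ is unrestricted. Theorem 1 achieves it, and the converse of [5], with $U_i=(M,K,Z^{\setminus i})$, shows that no smaller rate is possible.

**Theorem 2** (Necessity). *Let $P_{XZ}$ and $W$ be strictly positive, and let $\mathcal A$ be nonempty. Then $(R_\infty,0)$ is achievable if and only if some test channel attaining $R_\infty$ satisfies (1).*

*Proof.* See Section IV. ∎

Condition (1) is exceptional. It implies $W(x|y,z)/P_{Z|X}(z|x)\propto P_{X|U}(x|u)$, as functions of $x$, whenever $(u,y,z)$ has positive probability. Since each $u$ occurs with every $z$, these normalized rows must coincide across different values of $z$. Now fix $P_{XZ}>0$, let each alphabet have at least two letters, and let $W$ be the posterior induced by a channel $P_{Y|XZ}$. For almost every such channel no rows coincide. The bound of [6] is then empty, and common randomness strictly lowers the optimal rate.

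### C. Connection with the Wyner–Ziv Rate-Distortion Function

Let $d(x,y,z)$ be a real distortion measure with Wyner–Ziv function $R_{\rm WZ}(D)$. Put
$$D_{\min}=\mathbb E\min_y d(X,y,Z),\qquad D_{\max}=\min_{t:\mathsf Z\to\mathsf Y}\mathbb E\,d(X,t(Z),Z).$$
As usual, we let $U$ take values in the set of maps $\mathsf Z\to\mathsf Y$, with $Y=U(Z)$. Such a test channel is *optimal at $D$* if $\mathbb E\,d\le D$ and $I(X;U|Z)=R_{\rm WZ}(D)$.

**Definition 5** (Common Randomness Cost). Let $R_0^\star(D)$ be the least $R_0$ with the following property. For every $\epsilon>0$ and all large $n$, there are a protocol and a channel $W$ with $\Xi\le\epsilon$ and
$$\tfrac1n\log\Theta\le R_{\rm WZ}(D)+\epsilon,\qquad \tfrac1n\log\Theta_0\le R_0+\epsilon,\qquad \mathbb E\,d(X_Q,Y_Q,Z_Q)\le D+\epsilon .$$

We also measure memory in the posterior by the weaker quantity
$$\Delta_n:=\min_W\tfrac1nD(P_{X^nY^nZ^n}\|P_{Y^nZ^n}W^n)=H(X_Q|Y_Q,Z_Q)-\tfrac1nH(X^n|Y^n,Z^n).$$

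**Theorem 3** (The Price of a Memoryless Posterior). *Let $P_{XZ}$ be strictly positive and $D_{\min}<D<D_{\max}$. Suppose that, for each $z$, the functions $d(\cdot,y,z)$, $y\in\mathsf Y$, are distinct. Then*
$$R_0^\star(D)=\min H(Y|X,Z,V), \tag{3}$$
*where the minimum is over test channels optimal at $D$ and their base layers. The size of $V$ can be bounded in terms of the other alphabets.*

*The minimum is zero if and only if some optimal test channel satisfies (1). If it is positive, then every sequence of codes without common randomness whose rate and distortion approach $R_{\rm WZ}(D)$ and $D$ has $\liminf\Delta_n>0$.*

*Proof.* See Section V. ∎

For the doubly symmetric binary source with crossover probability $p\in(0,\frac12)$, put $g(a)=h(a*p)-h(a)$. Wyner and Ziv [5] showed that, under Hamming distortion, $R_{\rm WZ}$ follows $g$ up to a point $d_c\in(0,p)$ and then follows the tangent to $g$ through $(p,0)$.

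**Corollary 4.** *(a) For this source, with $\theta=(p-D)/(p-d_c)$,*
$$R_0^\star(D)=\begin{cases}0,&0<D\le d_c,\\ (1-p)\,h(\theta d_c)+p\,h(\theta(1-d_c)),&d_c<D<p.\end{cases}$$
*In particular, $R_0^\star$ jumps from $0$ to $h(d_c)$ at $d_c$.*

*(b) Let $X=(X_0,X_1)$ and $Z$ consist of three independent fair bits, let $\mathsf Y=\{0,1\}$, and let $d=\mathbb 1\{y\ne x_z\}$. For $0<D<\frac12$, we have $R_{\rm WZ}(D)=2(1-h(D))$ and $R_0^\star(D)=h(D)$.*

*Proof.* See Appendix C. ∎

In (a) it matters that the same $W$ acts at every position, as in [6]. Part (b) shows that the cost also arises where $R_{\rm WZ}$ is strictly convex. At $D=0$, it shows that positivity of $W$ cannot be dropped from Theorem 2. There $Y=X_Z$, and sending $X$ attains $R_\infty=2$, but (1) fails.

## III. Proof of Theorem 1

Fix a test channel and a base layer satisfying (2), and let $\gamma>0$. Set
$$R_1=I(X;V)+\gamma,\qquad R_2=\max\{I(X;U|V),\ I(U;X,Y,Z|V)-R_0\}+\gamma .$$

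**Codebook Construction:** Draw $V^n(a)$, $a\in[2^{nR_1}]$, independently from $P_V^n$. For $b\in[2^{nR_2}]$ and $k\in[2^{nR_0}]$, draw $U^n(a,b,k)$ independently from $P^n_{U|V}(\cdot|V^n(a))$. Assign each pair $(a,b)$ independently and uniformly to one of $2^{n(R+3\gamma)}$ bins.

Let $\tilde P$ be the law under which $(A,B,K)$ is uniform and $(X^n,Y^n,Z^n)$ is the output of $P^n_{XYZ|U}$ with input $U^n(A,B,K)$.

**Encoder Description:** Draw $(A,B)$ from $\tilde P_{AB|X^nK}$ and send its bin.

**Decoder Description:** Find the unique $(a,b)$ in that bin for which $(V^n(a),U^n(a,b,K),Z^n)$ is jointly typical, using a default pair if there is no unique one. Generate $Y^n$ from $U^n(a,b,K)$ and $Z^n$ through $P^n_{Y|UZ}$.

**Error Analysis:** The estimates in Steps 1–3 hold in expectation over the codebook and bins.

**Step 1: Covering the source.** Since $R_2>I(X;U|V)$, Lemma 7 shows that $\tilde P_{X^n|A=a,K=k}$ is within $o(1)$ of $P^n_{X|V}(\cdot|V^n(a))$. Since $R_1>I(X;V)$, the average of these laws over $a$ is within $o(1)$ of $P_X^n$. Thus $\|\tilde P_{KX^n}-P_KP_X^n\|_{\rm TV}\to0$.

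**Step 2: Packing.** We have $I(U;X,Y,Z|V)=I(X;U|V)+I(U;Y|X,Z,V)$. Hence (2) gives
$$R_1+R_2-I(U;Z)=I(X;U|Z)+[I(U;Y|X,Z,V)-R_0]^++2\gamma\le R+2\gamma .$$
Because $R_1\ge I(V;Z)$, we also have $R_2-I(U;Z|V)\le R+2\gamma$. By the packing lemma [15], these two bounds exclude wrong candidates with $a\ne A$ and with $a=A$, respectively. So the decoding error under $\tilde P$ vanishes.

Under $\tilde P$, the sequence $Z^n$ is generated from $X^n$ by $P^n_{Z|X}$, and $Y^n$ from the codeword and $Z^n$ by $P^n_{Y|UZ}$. Together with Step 1, this shows that the protocol's law of $(X^n,Y^n,Z^n)$ is within $o(1)$ of its law under $\tilde P$.

**Step 3: Covering the posterior.** Since $R_2+R_0>I(U;X,Y,Z|V)$, Lemma 7 shows that $\tilde P_{X^nY^nZ^n}$ is within $o(1)$ of
$$2^{-nR_1}\sum_aP^n_{XYZ|V}(\cdot|V^n(a)).$$
As $V$ is a base layer, $P_{XYZ|V}=P_{YZ|V}W$. The mixture therefore has the form $\nu_{Y^nZ^n}W^n$. A law within $\epsilon$ of one of this form has $\Xi\le2\epsilon$, so $\Xi\to0$.

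The triple $(X^n,Y^n,Z^n)$ is also typical with probability tending to one. Choosing a codebook for which all these errors are small gives two-stage protocols with
$$\Xi\to0\quad\text{and}\quad P_{X_QY_QZ_Q}\to P_{XYZ}. \tag{4}$$

**Converse for Two-Stage Protocols:** Feed the second stage with $S$ in place of $\hat S$. This moves the induced law by $o(1)$, so we still have $\Xi\to0$.

Let $G$ be $X^n$ or $(X^n,Y^n)$. Conditioning on the indicator of $\{\hat S\neq S\}$ gives $I(S;G|M,K,Z^n)=o(n)$. Since $K$ is independent of the source,
$$I(S;X^n|Z^n)\le nR+o(n),\qquad I(S;X^n,Y^n|Z^n)\le n(R+R_0)+o(n). \tag{5}$$

Define
$$V=(Q,Y^{Q-1},Z^{\setminus Q},X_{Q+1}^n),\qquad U=(S,V),\qquad (X,Y,Z)=(X_Q,Y_Q,Z_Q).$$
The second stage is causal, so $U-X-Z$ and $X-(U,Z)-Y$. The chain rule gives
$$\tfrac1nI(S;X^n|Z^n)=I(X;U|Z),\qquad \tfrac1nI(S;Y^n|X^n,Z^n)=I(U;Y|X,Z,V)-\Gamma,$$
where, by the Csiszár sum identity [15],
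$$\begin{aligned}\Gamma&:=\tfrac1n\sum_iI(Y_i;X^{i-1}|Y^{i-1},X_i^n,Z^n)\\&=\tfrac1n\sum_jI(Y_{j+1}^n;X_j|Y^j,X_{j+1}^n,Z^n)=\Delta_n-I(X;V|Y,Z).\end{aligned}$$
By Lemma 8, $\Delta_n\to0$. The nonnegative quantities $\Gamma$ and $I(X;V|Y,Z)$ therefore both vanish.

We now apply Carathéodory's theorem twice. First reweight a bounded number of values of $V$, preserving $P_{XYZ}$, $H(X|U,Z,V)$, $I(U;Y|X,Z,V)$ and $H(X|Y,Z,V)$. Then, for each retained $v$, reweight a bounded number of values of $U$, preserving $P_{XYZ|V=v}$, $H(X|U,Z,V=v)$ and $H(Y|U,X,Z,V=v)$. Both operations preserve the form of a test channel.

A subsequential limit lies in $\mathcal A$ by Lemma 8, has $V$ as a base layer, and satisfies (2) by (5). This completes the proof of Theorem 1.

## IV. Proof of Theorem 2

Sufficiency is Theorem 1 with $V=U$. Necessity follows from a structural result on rate-optimal protocols, which we also use for Theorem 3. Throughout this section, $P_{XZ}>0$.

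**Supporting Function:** Fix nonempty sets $\mathsf Y_z\subseteq\mathsf Y$, and let $\mathsf T$ be the set of maps $t$ with $t(z)\in\mathsf Y_z$ for all $z$. For a PMF $q$ on $\mathsf X$, let $\eta(q)$ be the value of $H(X|Z)$ under $qP_{Z|X}$. A real function $\ell(x,y,z)$, defined for $y\in\mathsf Y_z$, is *supporting* if
$$\Lambda(q,t):=\sum_{x,z}q(x)P_{Z|X}(z|x)\,\ell(x,t(z),z)-\eta(q)\ \ge\ 0\qquad\text{for all }q\text{ and }t\in\mathsf T.$$
Let $\mathsf T^\star$ be the set of $t$ for which $\Lambda(\cdot,t)$ has a zero.

**Lemma 5.** *Let $\ell$ be supporting. For each $t\in\mathsf T^\star$, the zero $q_t$ is unique and strictly positive. For $t,t'\in\mathsf T^\star$, we have $q_t=q_{t'}$ if and only if $\ell(\cdot,t(z),z)=\ell(\cdot,t'(z),z)$ for every $z$.*

*Proof.* See Appendix B. ∎

Let $\mathsf U=\{q_t:t\in\mathsf T^\star\}$. By Lemma 5, the vector $c(q_t,z):=\ell(\cdot,t(z),z)$ is well defined, and $u\mapsto c(u,\cdot)$ is injective on $\mathsf U$.

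**Proposition 6.** *Let $\ell$ be supporting. Consider arbitrary protocols, with $n\to\infty$ along any sequence, whose outputs satisfy $Y_i\in\mathsf Y_{Z_i}$. Suppose that*
$$\limsup\tfrac1n\log\Theta\le R,\qquad \limsup\tfrac1n\log\Theta_0\le R_0,\qquad \Delta_n\to0,\qquad P_{X_QY_QZ_Q}\to P^*,$$
*and that $R+\mathbb E_{P^*}\ell\le H(X|Z)$. Then there are variables $(T,V,X,Z)$, with $T\in\mathsf T^\star$ and the size of $V$ bounded in terms of the alphabets, such that $Y=T(Z)$ and $U=q_T$ satisfy:*

1. *$(X,Y,Z)\sim P^*$, $\ T-X-Z$, and $I(X;T|Z)=I(X;U|Z)=R$;*
2. *$V-U-X-Z$ and $X-(Y,Z)-V$;*
3. *$H(c(U,Z)|X,Z,V)\le R_0$;*
4. *if $R_0=0$, then $X-(Y,Z)-T$.*

*Proof.* Put $J=(M,K)$. Write $Y^n=\psi(J,Z^n,\Omega)$, where the decoder's private randomness $\Omega$ is finite and independent of $(J,X^n,Z^n)$. We repeatedly use the fact that, given $(J,X^n)$, the $Z_i$ are independent with laws $P_{Z|X}(\cdot|X_i)$.

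**Step 1: Locating the posteriors.** Let $T_i(z)$ be the $i$th output of $\psi$ when $Z_i$ is replaced by $z$. Then $T_i\in\mathsf T$ is a function of $(J,Z^{\setminus i},\Omega)$, and $Y_i=T_i(Z_i)$. Define two random posteriors of $X_i$:
$$q_i^+=P(X_i=\cdot\,|J,X^{i-1},Z_{i+1}^n),\qquad q_i^-=P(X_i=\cdot\,|J,Z^{i-1},X_{i+1}^n).$$
Given $(J,\Omega,X^{i-1},Z^{\setminus i})$, the map $T_i$ is fixed and $(X_i,Z_i)$ has law $q_i^+P_{Z|X}$. Hence
$$\mathbb E\,\Lambda(q_i^+,T_i)=\mathbb E\,\ell(X_i,Y_i,Z_i)-H(X_i|J,X^{i-1},Z^n).$$
The symmetric identity holds for $q_i^-$. Applying the chain rule in the two directions gives
$$0\le\mathbb E\,\Lambda(q_Q^\pm,T_Q)=\mathbb E_{P^*}\ell-\tfrac1nH(X^n|J,Z^n)+o(1).$$
On the other hand, $I(J;X^n|Z^n)\le\log\Theta$, so
$$\tfrac1nH(X^n|J,Z^n)\ge H(X|Z)-R-o(1)\ge\mathbb E_{P^*}\ell-o(1).$$
All these inequalities are therefore asymptotically tight:
$$\mathbb E\,\Lambda(q_Q^\pm,T_Q)\to0,\qquad \tfrac1nH(X^n|J,Z^n)\to\mathbb E_{P^*}\ell=H(X|Z)-R. \tag{6}$$
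In particular,
$$\tfrac1nH(J|X^n,Z^n)\le\tfrac1n\log(\Theta\Theta_0)-\tfrac1nI(J;X^n|Z^n)\le R_0+o(1). \tag{7}$$
The function $\Lambda$ is continuous on a compact set and vanishes only at the points $(q_t,t)$. So (6) implies that $\Pr\{T_Q\in\mathsf T^\star\}\to1$ and that $q_Q^\pm-q_{T_Q}\to0$ in probability.

**Step 2: Finding a description known to the encoder.** Let $[q]$ denote a point of $\mathsf U$ nearest to $q$. By Step 1, $[q_Q^+]=q_{T_Q}=[q_Q^-]$ with probability tending to one.

Given $(J,X^n)$, the variable $[q_i^+]$ depends only on $Z_{i+1}^n$, and $[q_i^-]$ depends only on $Z^{i-1}$. They are therefore conditionally independent. Let $U_i$ be a most likely value of $[q_i^+]$ given $(J,X^n)$. Conditional independence gives
$$\Pr\{[q_i^+]=U_i\}\ge\Pr\{[q_i^+]=[q_i^-]\}.$$
Thus $U^n$ is a function of $(J,X^n)$, and $\Pr\{U_Q=q_{T_Q}\}\to1$.

Put $C_i=c(U_i,Z_i)$. Then $C_Q=\ell(\cdot,Y_Q,Z_Q)$ with probability tending to one. Applying Fano's inequality letter by letter,
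$$H(U^n|J,Z^n,\Omega)=o(n),\qquad H(C^n|Y^n,Z^n)=o(n). \tag{8}$$

**Step 3: Identifying the test channel.** Pass to a subsequence along which $(T_Q,U_Q,X_Q,Z_Q)$ converges in law to $(T,U,X,Z)$. Then $U=q_T$, $T-X-Z$, and $(X,T(Z),Z)\sim P^*$. Since
$$\Pr\{X_Q=x,T_Q=t\}=\mathbb E\big[q_Q^+(x)\mathbb 1\{T_Q=t\}\big],$$
the limit satisfies $P_{X|T=t}=q_t$, and so $P_{X|U=u}=u$. As $\Lambda(q_T,T)=0$,
$$H(X|T,Z)=H(X|U,Z)=\mathbb E\,\eta(q_T)=\mathbb E_{P^*}\ell. \tag{9}$$
With (6), this proves claim 1.

**Step 4: Constructing the base layer.** There are $\epsilon_n\in(0,1)$, tending to zero, such that
$$\begin{aligned}\tfrac1nH(X^n|Y^n,C^n,Z^n)&\ge H(X_Q|Y_Q,Z_Q)-\epsilon_n,\\ \tfrac1nH(X^n|U^n,Z^n)&\ge H(X_Q|U_Q,Z_Q)-\epsilon_n.\end{aligned} \tag{10}$$
The first line follows from $\Delta_n\to0$ and (8). The second follows from (6), (8), (9), and
$$H(X^n|U^n,Z^n)\ge H(X^n|J,Z^n)-H(U^n|J,Z^n,\Omega).$$

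Set $\delta=\sqrt{\epsilon_n}$. Let $\mathcal I\subseteq[n]$ contain each index independently with probability $1-\delta$, independently of everything else. Define
$$V^{(n)}=\big(Q,\ \mathcal I,\ C^{Q-1},\ Z^{\setminus Q},\ X_{\mathcal I\setminus\{Q\}}\big).$$
The pair $(U_Q,V^{(n)})$ is a function of $(Q,\mathcal I,J,X^n,Z^{\setminus Q})$. Hence, given this pair and $X_Q$, the variable $Z_Q$ has law $P_{Z|X}(\cdot|X_Q)$.

Apply Lemma 9 to the two lines of (10), with $G=(Y^n,C^n,Z^n)$ and $G=(U^n,Z^n)$. In both cases $G$ determines $(C^n,Z^n)$, so
$$I(X_Q;V^{(n)}|Y_Q,Z_Q)\le\delta,\qquad I(X_Q;V^{(n)}|U_Q,Z_Q)\le\delta .$$
Moreover, $C^n$ is a function of $(J,X^n,Z^n)$. By (7),
$$\begin{aligned}H(C_Q|X_Q,Z_Q,V^{(n)})&\le\tfrac1n\sum_iH(C_i|C^{i-1},Z^n,\mathcal I,X_{\mathcal I})=\tfrac1nH(C^n|Z^n,\mathcal I,X_{\mathcal I})\\&\le\delta\log|\mathsf X|+\tfrac1nH(J|X^n,Z^n)\le R_0+o(1).\end{aligned}$$

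By Carathéodory's theorem, we may reweight at most $|\mathsf T|^2|\mathsf X||\mathsf Z|+3$ values of $V^{(n)}$ so as to preserve the law of $(T_Q,U_Q,X_Q,Z_Q)$ and the three quantities just bounded. The conditional law of $Z_Q$ is unchanged. A further subsequential limit gives a variable $V$ with
$$(U,V)-X-Z,\qquad I(X;V|Y,Z)=I(X;V|U,Z)=0,\qquad H(c(U,Z)|X,Z,V)\le R_0.$$
The condition $I(X;V|U,Z)=0$ says that $P(x|u,v)P_{Z|X}(z|x)\propto u(x)P_{Z|X}(z|x)$ as functions of $x$. Since $P_{Z|X}>0$, we obtain $P(x|u,v)=u(x)$. This proves claims 2 and 3.

**Step 5: The case $R_0=0$.** Now $c(U,Z)$ is a function of $(X,Z,V)$. Suppose that $u$ and $u'$ both occur with a value $v$. By claim 2 and the positivity in Lemma 5, both occur with $(v,x,z)$ for every $x$ and $z$. Thus $c(u,\cdot)=c(u',\cdot)$, and so $u=u'$.

It follows that $U$ is a function of $V$, and hence $X-(Y,Z)-U$. Therefore
$$I(X;Y|Z)+I(X;T|Y,Z)=I(X;T|Z)=I(X;U|Z)\le I(X;U,Y|Z)=I(X;Y|Z).$$
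This proves claim 4. ∎

**Completing the Proof of Theorem 2:** Take protocols achieving $(R_\infty,0)$. By Lemma 8, $\Delta_n\to0$, and along a subsequence $P_{X_QY_QZ_Q}\to P^*=P^*_{YZ}W$. Let $\mathsf Y_z=\{y:P^*_{YZ}(y,z)>0\}$.

Replace any output $Y_i\notin\mathsf Y_{Z_i}$ by a fixed element of $\mathsf Y_{Z_i}$. This leaves the limit $P^*$ unchanged and cannot decrease $H(X^n|Y^n,Z^n)$. Hence $\Delta_n\to0$ still holds.

Consider the polytope of PMFs $\mu$ on $\{(x,y,z):y\in\mathsf Y_z\}$ with $\mu_{XZ}=\mu_XP_{Z|X}$. Let $F(\mu)$ be the supremum of $H(X|U,Z)$ over extensions of $\mu$ with $U-X-Z$ and $X-(U,Z)-Y$. The choice $U=X$ is always available, and time sharing shows that $F$ is concave.

Because $W>0$, all coordinates of $P^*$ are positive, so $P^*$ lies in the relative interior of the polytope. Hence there is an $\ell$ with $F(\mu)\le\mathbb E_\mu\ell$ for all $\mu$, with equality at $P^*$. Taking $X\sim q$, $Y=t(Z)$ and $U$ constant shows that $\ell$ is supporting.

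Every test channel with marginal $P^*$ belongs to $\mathcal A$, so
$$\mathbb E_{P^*}\ell=F(P^*)\le H(X|Z)-R_\infty .$$
Proposition 6 applies with $R=R_\infty$ and $R_0=0$. Its variable $T$ is the auxiliary variable of a test channel in $\mathcal A$ that attains $R_\infty$ and satisfies (1). This completes the proof of Theorem 2.

## V. Proof of Theorem 3

**Achievability:** Take an optimal test channel and a base layer, and set $W=P_{X|YZ}$. Since $Y=U(Z)$, the pair $(R_{\rm WZ}(D),H(Y|X,Z,V))$ satisfies (2). By (4), the resulting protocols also meet the distortion constraint.

**Converse:** Let $F(q,D')$ be the supremum of $H(X|U,Z)$ over test channels with source law $qP_{Z|X}$ and distortion at most $D'$. It is concave on the convex set
$$\Big\{(q,D'):D'\ge\sum_{x,z}q(x)P_{Z|X}(z|x)\min_yd(x,y,z)\Big\},$$
whose relative interior contains $(P_X,D)$. Hence there are a function $\beta$ and a number $\lambda$ with
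$$F(q,D')\le\sum_xq(x)\beta(x)+\lambda D',$$
and equality holds at $(P_X,D)$, where $F=H(X|Z)-R_{\rm WZ}(D)$.

Since $P_{XZ}>0$, a test channel of zero rate has $U$ independent of $X$, and so has distortion at least $D_{\max}$. Thus $R_{\rm WZ}(D)>0=R_{\rm WZ}(D_{\max})$, which forces $\lambda>0$. Set $\mathsf Y_z=\mathsf Y$ and $\ell=\beta+\lambda d$. Taking $U$ constant shows that $\ell$ is supporting.

Now take protocols as in Definition 5. They have $\Delta_n\to0$ by Lemma 8. Along a subsequence, $P_{X_QY_QZ_Q}$ converges to some $P^*$ with $\mathbb E_{P^*}d\le D$. Therefore
$$R_{\rm WZ}(D)+\mathbb E_{P^*}\ell\le H(X|Z),$$
and Proposition 6 applies with $R=R_{\rm WZ}(D)$.

For each $z$, the functions $\ell(\cdot,y,z)$ are distinct. So $T$ and $q_T$ determine each other by Lemma 5, and $c(q_T,Z)$ and $Y$ determine each other given $Z$. Claims 1–3 now say that $T$ is optimal at $D$, that $V$ is a base layer, and that $H(Y|X,Z,V)\le R_0$. With achievability, this proves (3) and shows that the minimum is attained.

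If an optimal test channel satisfies (1), then $V=U$ gives the value zero. Conversely, if $R_0^\star(D)=0$, then claim 4 gives (1).

Finally, the converse used the posterior constraint only through $\Delta_n\to0$ along a subsequence. Optimal codes without common randomness that had $\liminf\Delta_n=0$ would therefore make the minimum in (3) zero. This completes the proof of Theorem 3.

## Appendix

### A. Useful Lemmas

**Lemma 7** (Soft Covering [7, Lemma IV.1 and Corollary VII.5]). *Let $(V,U,N)$ be finite-valued and $V^n\sim P_V^n$. Draw $U^n(b)$, $b\in[2^{nr}]$, conditionally independently from $P^n_{U|V}(\cdot|V^n)$. If $r>I(U;N|V)$, then*
$$\mathbb E\Big\|2^{-nr}\sum_bP^n_{N|UV}(\cdot|U^n(b),V^n)-P^n_{N|V}(\cdot|V^n)\Big\|_{\rm TV}\to0 .$$

**Lemma 8.** *We have $\|P_{X_QY_QZ_Q}-P_{Y_QZ_Q}W\|_{\rm TV}\le\Xi$. If $\Xi\to0$, then $\Delta_n\to0$, even when $W$ varies with $n$.*

*Proof.* The first claim is monotonicity of total variation. Under $P_{Y^nZ^n}W^n$, both terms in the entropy expression for $\Delta_n$ equal $\mathbb E\,H(W(\cdot|Y_Q,Z_Q))$. Moving a law on $k$ points by $\xi\le\frac12$ in total variation changes its entropy by at most $\xi\log k+h(\xi)$. Each normalized term thus changes by $o(1)$ on passing to the true law. ∎

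**Lemma 9.** *Suppose that $\frac1n\sum_iH(X_i|G)\le a$ and $\frac1nH(X^n|G)\ge a-\epsilon$. Let $\mathcal I$ be independent of $(X^n,G)$ and contain each index independently with probability $1-\delta$, where $0<\delta<1$. Then*
$$\tfrac1n\sum_iH(X_i|G,\mathcal I,X_{\mathcal I\setminus\{i\}})\ge a-\epsilon/\delta .$$

*Proof.* Let $\phi(s)$ be the left side when the inclusion probability is $s$. It is nonincreasing, and $\phi(0)\le a$. Give the indices independent uniform labels in $[0,1]$, and apply the chain rule in the order of the labels. This gives
$$a-\epsilon\le\tfrac1nH(X^n|G)=\int_0^1\phi(s)\,ds\le(1-\delta)a+\delta\,\phi(1-\delta).\qquad∎$$

### B. Proof of Lemma 5

Since $P_{Z|X}>0$, distinct priors on $X$ give distinct posteriors for every $z$. Hence $\eta$ is strictly concave, and the zero of $\Lambda(\cdot,t)$ is unique. Also,
$$\eta(q)=H(q)+\sum_xq(x)H(Z|X=x)-H(qP_{Z|X}),$$
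where $H(qP_{Z|X})$ is the entropy of the output law. The last two terms are smooth on the closed simplex, while $H(q)$ has infinite inward slope at the boundary. The minimizer $q_t$ is therefore strictly positive.

If $\ell(\cdot,t(z),z)=\ell(\cdot,t'(z),z)$ for all $z$, then $\Lambda(\cdot,t)=\Lambda(\cdot,t')$, so $q_t=q_{t'}$.

Conversely, suppose that $q_t=q_{t'}=q$, and fix $z$. Let $s$ and $s'$ be obtained from $t$ and $t'$ by exchanging their values at $z$. Then
$$\Lambda(q,s)+\Lambda(q,s')=\Lambda(q,t)+\Lambda(q,t')=0,$$
so $\Lambda(q,s)=0$. Both $\Lambda(\cdot,s)$ and $\Lambda(\cdot,t)$ thus attain their minimum value zero at the interior point $q$. Their difference is linear and has zero value and zero derivative at $q$, so it vanishes on the simplex. Evaluating it at a point mass gives
$$P_{Z|X}(z|x)\,[\ell(x,t'(z),z)-\ell(x,t(z),z)]=0$$
for every $x$. ∎

### C. Proof of Corollary 4

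**Part (a).** For $D\le d_c$, the optimal test channel of [5] has $Y=U=X\oplus\mathrm{Bern}(D)$, which satisfies (1).

Now let $d_c<D<p$. There are four maps from $\mathsf Z$ to $\mathsf Y$: the constants $\mathbf 0$ and $\mathbf 1$, the identity, and the flip. With $a_u=\Pr\{X=1|U=u\}$, we have $I(X;U|Z)=\mathbb E\,g(a_U)$. The conditional distortions $e_u$ of the four maps are $a_u$, $1-a_u$, $p$ and $1-p$.

The function $g$ is strictly convex, symmetric about $\frac12$, and zero at $\frac12$. Put $\lambda=-g'(d_c)=g(d_c)/(p-d_c)$. Then
$$g(a_u)+\lambda(e_u-p)\ge0,$$
with equality only for $(u,a_u)=(\mathbf 0,d_c)$, $(\mathbf 1,1-d_c)$ and $(\mathrm{id},\frac12)$.

For an optimal test channel, the expectation of the left side is at most $\theta g(d_c)+\lambda(D-p)=0$. So only these three pairs occur, and the distortion equals $D$. The distortion and the uniformity of $X$ fix their probabilities as $\theta/2$, $\theta/2$ and $1-\theta$.

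Let $V$ be a base layer. Given $(Y,Z)=(0,0)$ and $X=x$, the law of $V$ is a mixture of $P_{V|U}(\cdot|\mathbf 0)$ and $P_{V|U}(\cdot|\mathrm{id})$. The weights depend on $x$, because $d_c\ne\frac12$. The chain $X-(Y,Z)-V$ therefore forces these two laws to be equal. The event $(Y,Z)=(1,1)$ does the same for $\mathbf 1$ and the identity.

Thus $V$ is independent of $(U,X,Z)$, and $R_0^\star(D)=H(Y|X,Z)$. The formula follows from
$$\Pr\{Y\ne X|X,Z=X\}=\theta d_c,\qquad \Pr\{Y=X|X,Z\ne X\}=\theta(1-d_c).$$

**Part (b).** Write $U=(U_0,U_1)$, so that $Y=U_Z$. Then
$$I(X;U|Z)\ge I(X_0;U)+I(X_1;U)\ge2(1-h(D)).$$
Equality holds exactly when $X_0\oplus U_0$ and $X_1\oplus U_1$ are independent $\mathrm{Bern}(D)$ variables, jointly independent of $U$. This backward channel is invertible, so $U$ is uniform.

For a base layer, conditioning on $(Y,Z)=(u_0,0)$ shows that $\sum_{u_1}P(u_1|x_1)P(v|u_0,u_1)$ does not depend on $x_1$. Since $D\ne\frac12$, the probability $P(v|u_0,u_1)$ does not depend on $u_1$. By symmetry, it does not depend on $u_0$. Hence $R_0^\star(D)=H(Y|X,Z)=h(D)$. ∎
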